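\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\Let}{\triangleq}

\title[Landmark Backups]{Landmark Backups: Certainty-Equivalent Accuracy in Near-Linear Memory at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Temporal-difference (TD) learning stores one number per state, but it slows down when the horizon is long and the chain mixes slowly.
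The certainty-equivalence (CE) estimator is statistically efficient, but it stores a model.
Limiting-kernel tail completion narrows this gap when the chain mixes within one rollout.
We close the gap for every irreducible chain on $S$ states.
Our method orders the states at random and completes each rollout at the first state that precedes its starting state.
We prove that $O(\log S)$ such rollouts per state approximate the exact preconditioner to constant relative error, for every discount factor and without reversibility or mixing assumptions.
The resulting learner uses near-linear memory and constant amortized work per transition.
Once a single trajectory exceeds the maximal hitting time by a polylogarithmic factor, the learner's error in the TD norm is within a factor $1+\varepsilon$ of the asymptotic error of CE, up to a negligible additive term.
A subpolynomial factor suffices for the worst entry and the worst value gap.
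On every chain, no estimator has such a guarantee before half the hitting time.
The upper bounds extend to independent one-step off-policy transitions.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Policy evaluation asks for the value function $Q^\pi$ of a policy $\pi$ from sampled transitions.
Let $\cP$ be the transition operator induced by $\pi$ and $\mathcal T^\pi$ its Bellman operator.
Any guess $Q$ is corrected exactly by
\begin{equation}\label{eq:correction}
Q^\pi = Q+\cG(\mathcal T^\pi Q-Q),\qquad \cG\Let(\cI-\gamma\cP)^{-1}=\sum_{i\ge0}(\gamma\cP)^i .
\end{equation}
Evaluation methods differ in how much of the \emph{preconditioner} $\cG$ they capture, and at what cost.

One line of work estimates all of it.
Certainty equivalence (CE), least-squares TD~\cite{bradtke} and Zap learning~\cite{zap} attain the optimal asymptotic covariance, but they maintain an $S\times S$ matrix on $S$ states.
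Approaching the CE estimate with memory of order $S$ has been a motivation for TD learning since its introduction~\cite{sutton88}, \cite[\S6.3]{suttonbarto}.

A second line keeps the memory linear.
Averaged and variance-reduced TD methods are instance-optimal after a \emph{burn-in} period, which grows with the horizon $1/(1-\gamma)$ and, on a trajectory, with the mixing time $\tmix$~\cite{khamaru,lilan,mou}.
See~\cite{peng,tian} for recent discounted and average-reward rates.
To our knowledge, the existing guarantees need at least of order $\min\{(1-\gamma)^{-1},\tmix\}$ transitions \emph{from each state}.
Spectral corrections remove a few slow modes~\cite{ddvi,r1}.
Ok et al.~\cite{lkql} make such a correction local in Limiting-Kernel Q($\lambda$) (LKQL).
They replace the tail of the series in~\eqref{eq:correction} by the limiting kernel, and learn its contribution in a second table.
Their gain in rate requires the chain to mix within one rollout.
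This leaves open whether a cheap tail completion can recover the whole benefit of the exact preconditioner on an arbitrary chain.

We show that it can in tabular evaluation.
Instead of cutting rollouts at a fixed \emph{time}, we cut them at a random set of \emph{states}.
We order the states at random, and a rollout from $z$ ends at the first state that precedes $z$.
We call these states the \emph{landmarks} of $z$.
The resulting Bellman equations are triangular, so one pass of substitution solves them.
Most rollouts meet few states and a few cross the whole chain.
A typical transition matters to only logarithmically many of them, because a random sequence has logarithmically many records.

Several ingredients come from earlier work.
Qian and Sapatnekar~\cite{qian} build triangular preconditioners from random walks that stop at previously solved nodes.
Random elimination orders and walks to random terminals appear in Laplacian solvers~\cite{kyng,durfee}, and sparse elimination has been extended to directed graphs~\cite{cohen}.
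These methods are given the matrix.
Repeated Monte Carlo estimation of a residual is due to Halton~\cite{halton} and was applied to value functions by Munos~\cite{munos}.
Our treatment of the first state is a variant of the loop estimator~\cite{dai}, and we borrow the stitching of short walks from~\cite{dassarma}.
Our contributions are as follows.
\begin{itemize}
\item[(i)] \textbf{A tail completion for every irreducible chain.}
We prove a relative error bound for the landmark preconditioner that involves no parameter of the chain and no discount factor (Theorem~\ref{thm:landmark}).
We realize it from a stream in near-linear memory (Proposition~\ref{prop:stream}).
\item[(ii)] \textbf{The accuracy of CE at the cost of TD.}
We give a learner whose finite-sample error is within a factor $1+\varepsilon$ of the asymptotic error of CE, instance by instance (Theorem~\ref{thm:main}).
Its burn-in is the maximal hitting time $\thit$, up to a polylogarithmic factor in the TD norm and a subpolynomial factor entrywise.
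\item[(iii)] \textbf{Optimality of the burn-in.}
On every chain, a trajectory of length $\thit/2$ is too short for such a guarantee.
Moreover, LKQL with short rollouts can need quadratically more transitions than our learner (Proposition~\ref{prop:lower}).
\end{itemize}
Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:ops} develops the method, and Section~\ref{sec:eval} gives the lower bounds and an example.
Section~\ref{sec:conc} discusses limitations.
The proofs are in Appendix~\ref{app}.

\textbf{Notation.}
Calligraphic letters denote operators.
We write $\one$ for the all-ones function and $e_x$ for the indicator of $x$.
The letters $C,C_0,C_1,c$ denote positive absolute constants, and $O(\cdot)$ hides only such constants.
Memory is counted in stored numbers and work in arithmetic operations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Policy evaluation and sampling}

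Let $\Z$ be a set of $S\ge2$ states or state-action pairs, which we simply call states.
A transition from $z$ is a pair $(r,z')$ with $|r|\le1$ and $z'\sim\cP(z,\cdot)$.
The reward may depend on $z'$.
We assume that $\cP$ is irreducible, and write $d$ for its stationary distribution.
The chain may be periodic or nonreversible.
For $\gamma\in(0,1)$, the value function is $Q^\pi=\cG\bar r$, where $\bar r(z)$ is the mean reward.

The learner reads $N$ transitions once, in one of two models.
\begin{itemize}
\item[(T)] \emph{Trajectory.} The transitions form one path of the chain from an arbitrary initial state. We set $\rho\Let d$.
\item[(I)] \emph{Independent resets.} The transitions are independent, and each starts from a positive distribution $\rho$.
\end{itemize}
Model (I) is the sampling model of~\cite{lkql} with rollouts of length one.
It covers off-policy data, since the learner can draw the next action from $\pi$ itself.
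We let $\kappa$ be a known upper bound on $\max_z\frac{d(z)}{\rho(z)}\cdot\max_z\frac{\rho(z)}{d(z)}$, with $\kappa=1$ in model (T).

\subsection{Certainty equivalence and error criteria}

The CE estimate $\widehat Q_N$ solves the empirical Bellman equation.
Let $\sigma^2(z)$ be the variance of $r+\gamma Q^\pi(z')$ given $z$.
By the martingale central limit theorem, $\sqrt N(\widehat Q_N-Q^\pi)$ converges in law to
\begin{equation}\label{eq:xi}
\xi\sim\mathcal N\bigl(0,\ \cG\,\mathrm{diag}(\sigma^2/\rho)\,\cG^\top\bigr).
\end{equation}
This is our benchmark.
See~\cite{khamaru} for the corresponding local minimax lower bound under a generative model.

We define the \emph{TD norm} by
\[
\|f\|^2\Let\sum_{x,y}d(x)\cP(x,y)\bigl(f(x)-\gamma f(y)\bigr)^2 .
\]
Thus $\|Q-Q^\pi\|^2$ is the mean squared error of the one-step advantage estimates formed from $Q$.
It is a discounted version of the Dirichlet norm used in~\cite{ollivier}.
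For a random function $f$, we use three criteria:
\[
[f]_{\td}^2\Let\E\|f\|^2,\quad
[f]_{\mathrm{val}}^2\Let(1-\gamma)^2\max_x\E f(x)^2,\quad
[f]_{\mathrm{gap}}^2\Let\max_{x,y}\E\bigl(f(x)-f(y)\bigr)^2 .
\]
The second measures the worst normalized value.
The third measures the worst difference of values, including all action gaps.

\subsection{Limiting kernel, hitting times, and records}

For a path $z_0,z_1,\dots$ and $B\subseteq\Z$, let $\tau_B\Let\min\{i\ge0: z_i\in B\}$.
The \emph{maximal hitting time} is $\thit\Let\max_{x,y}\E_x\tau_y$.
The limiting kernel has entries $\cP_\infty(x,y)=d(y)$.
The hitting time bounds the part of the preconditioner that it misses.

\begin{Lem}[Preconditioner and limiting kernel]\label{lem:green}
For all $x,y\in\Z$ and $\gamma\in(0,1)$,
\[
\Bigl|\cG(x,y)-\frac{d(y)}{1-\gamma}\Bigr|\le \thit\,d(y)
\qquad\text{and}\qquad
\|\cG e_y\|\le3\sqrt{\thit}\,d(y).
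\]
\end{Lem}

Fix an ordering $z^1,\dots,z^S$ of $\Z$, and put $B_k\Let\{z^1,\dots,z^k\}$ and $B_0\Let\emptyset$.
We call $z^k$ a \emph{record} of a path if the path visits $z^k$ before $B_{k-1}$.
Let $p_k(x)$ be the probability that $z^k$ is a record of the \emph{reversed} chain $\cP^*(x,y)\Let d(y)\cP(y,x)/d(x)$ started at $x$.
Define
\[
\Lambda\Let\max_x\sum_{k=1}^Sp_k(x).
\]

\begin{Lem}[Few records]\label{lem:records}
For a uniformly random ordering, $\Prob(\Lambda>a)\le S(S+1)2^{-a}$ for all $a>0$.
\end{Lem}

\section{Landmark-completed operators}\label{sec:ops}

Throughout this section, $T\ge\thit$ is an integer.

\subsection{Landmark preconditioner}

Given a table $u\colon\Z\to\mathbb R$, we want to estimate $\cG u$.
We summarize a path $z_0,\dots,z_\tau$ by the triple
\[
(R,\Gamma,y)\Let\Bigl(\sum_{i<\tau}\gamma^iu(z_i),\ \gamma^\tau,\ z_\tau\Bigr).
\]
For $k\ge2$, a \emph{segment} of $z^k$ is a path from $z^k$ stopped at $\tau_{B_{k-1}}$.
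The first state has no landmarks, so we treat it by regeneration.
A \emph{loop} is a path from $z^1$ to $z^1$ stopped at a possibly randomized stopping time with $\tau\ge T$ and $\E\tau\le3T$.

From $K$ i.i.d.\ loops, and from $n$ segments of each $z^k$, all independent, we compute
\begin{equation}\label{eq:sweep}
\hat f(z^1)=\frac{\sum_{i=1}^KR_i}{\sum_{i=1}^K(1-\Gamma_i)},\qquad
\hat f(z^k)=\frac1n\sum_{i=1}^n\bigl(R_{k,i}+\Gamma_{k,i}\hat f(y_{k,i})\bigr),\quad k=2,\dots,S.
\end{equation}
We call the second computation a \emph{sweep}.
The \emph{landmark preconditioner} $\cL_Ku$ is the average of $K$ independent sweeps that share the value $\hat f(z^1)$.

\begin{Thm}[Accuracy of landmark completion]\label{thm:landmark}
Fix an ordering and let $n\ge4\Lambda$.
For every $\gamma\in(0,1)$, $K\ge1$ and $u$,
\[
\E\|\cL_Ku-\cG u\|^2\le\frac{256}{K}\,\|\cG u\|^2 .
\]
\end{Thm}

The proof rests on a cancellation.
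If $z^k$ is far from its landmarks, then its segments are long and noisy.
However, an error at $z^k$ then spreads into a function that is flat in the TD norm.
The two effects cancel, and what remains is the probability that $z^k$ is a record.

\subsection{Realization from a stream}

In model (T), the learner keeps at most one segment open.
When none is open and the current state still needs segments, it opens one.
In model (I), no long path is ever observed.
The learner instead grows many short paths in parallel, remembers only their records, and joins them afterwards.

\begin{Prop}[Cost of a sweep]\label{prop:stream}
Let $\ell\ge\log_2(\kappa ST)$ be an integer, let $n=12\ell$, and draw the ordering uniformly.
Outside an event of probability at most $2^{-3\ell}$, the following holds whenever $\Lambda\le3\ell$.
One loop and one sweep are produced from at most $C_0\kappa^2T\ell^4$ transitions, with $O(\kappa^2T\ell^4)$ work.
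The memory is $O(S\ell)$ in model \emph{(T)} and $O(\kappa S\ell^4)$ in model \emph{(I)}.
\end{Prop}

Here ``produced'' means that the summaries coincide with those of paths that have exactly the required laws and are independent of the past.

\subsection{Value estimation with a double backup}

Applied to raw rewards, $\cL_K$ would have the variance of a Monte Carlo method.
We therefore couple two backups, as LKQL does.
A \emph{short backup} with quotas $k\colon\Z\to\mathbb N$ stores in a table $U(x)$ the mean TD error over the next $k(x)$ transitions out of $x$.
A \emph{long backup} then propagates $U$ using later transitions.

For the entrywise criteria we nest this construction.
Put $\cS_0\Let\cL_K$, and define $\cS_{p+1}$ by
\begin{equation}\label{eq:nest}
g=\cS_pu,\qquad u'(x)=u(x)+\frac1{k(x)}\sum_{i=1}^{k(x)}\bigl(\gamma g(x_i')-g(x)\bigr),\qquad \cS_{p+1}u=g+\cS_pu' .
\end{equation}
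Here the $x_i'$ are successors of $x$, and every step uses fresh transitions.
Algorithm~\ref{alg} gives the learner.
For a budget $N$, a depth $p\ge0$ and $\varepsilon,\delta\in(0,1)$, its parameters are $\ell=2\lceil\log_2(N/\delta)\rceil$, $n=12\ell$, and
\[
L=\Bigl\lfloor\frac{\varepsilon N}{100\cdot2^p\ell}\Bigr\rfloor,\qquad
K=\Bigl\lfloor\frac{L}{C_0\kappa^2T\ell^4}\Bigr\rfloor,\qquad
M=\Bigl\lfloor\frac{(1-\varepsilon/2)N}{L}\Bigr\rfloor .
\]

\begin{algorithm}[ht]
\caption{Landmark TD}\label{alg}
\begin{algorithmic}[1]
\STATE \texttt{initialize:} $Q=0$ and a uniformly random ordering of $\Z$
\STATE \texttt{count:} $k(x)=$ number of the first $L$ transitions that start at $x$
\FOR{round $i=1,\dots,\ell+1$}
\STATE \texttt{short backup:} $U(x)=$ mean of $r+\gamma Q(x')-Q(x)$, with quotas $k$ (or $Mk$ if $i=\ell+1$)
\STATE \texttt{long backup:} $Q\leftarrow Q+\cS_pU$
\ENDFOR
\STATE \texttt{return:} $Q_N=Q$ (or $0$ if a step fails or the budget runs out)
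\end{algorithmic}
\end{algorithm}

\begin{Thm}[Landmark TD matches certainty equivalence]\label{thm:main}
Consider any irreducible chain, any $\gamma\in(0,1)$, and either sampling model.
Suppose that $T\ge\thit$ and
\begin{equation}\label{eq:burnin}
N\ge C\,2^{9p}\,\kappa^2\,T\,\ell^6\,\varepsilon^{-4}.
\end{equation}
There is an event $\Omega$ of probability at least $1-\delta$ on which Algorithm~\ref{alg} finishes within $N$ transitions, with $O(N)$ work and the memory of Proposition~\ref{prop:stream}.
Moreover,
\begin{equation}\label{eq:main}
\bigl[(Q_N-Q^\pi)1_\Omega\bigr]\le(1+\varepsilon)\frac{[\xi]}{\sqrt N}+\frac1{N^2}
\end{equation}
holds for $[\cdot]=[\cdot]_{\td}$.
If $p\ge\sqrt\ell$, it also holds for $[\cdot]_{\mathrm{val}}$ and $[\cdot]_{\mathrm{gap}}$.
\end{Thm}

The discount factor and the mixing time appear neither in the burn-in~\eqref{eq:burnin} nor in the remainder of~\eqref{eq:main}.
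For fixed $\varepsilon,\delta,\kappa$, the burn-in is $O(\thit\log^6\thit)$ with $p=0$, and $\thit^{1+o(1)}$ with $p=\lceil\sqrt\ell\rceil$.

\begin{Rem}[No knowledge of the chain]
In model \emph{(T)}, one may take $T$ to be the largest integer allowed by~\eqref{eq:burnin}.
The algorithm then uses no information about $\cP$, and~\eqref{eq:main} holds as soon as this $T$ reaches $\thit$.
\end{Rem}

\section{Evaluation}\label{sec:eval}

We assess Theorem~\ref{thm:main} analytically, first against lower bounds and then against earlier guarantees.

\subsection{Lower bounds}

Call a rule \emph{$m$-local} if it keeps any number of tables, reads independent rollouts $z_0,\dots,z_m$ with $z_0\sim\rho$, and updates only the entries at $z_0$.
Its update may depend on the iteration number and on the states, rewards and entries along the rollout.
LKQL and truncated $\lambda$-return methods with rollout length $m$ are $m$-local.

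\begin{Prop}[Necessity]\label{prop:lower}
\leavevmode
\begin{itemize}
\item[(i)] Take any irreducible chain, any $\gamma$, and $N\le\thit/2$ in model \emph{(T)}.
There are an initial state and two reward laws, both with $\xi=0$, with the following property.
Every estimator has $\|Q_N-Q^\pi\|^2\ge1/(2\thit)$ with probability at least $1/4$ under one of them.
\item[(ii)] Take the deterministic cycle on $S\ge4$ states, uniform $\rho$, and $\gamma\ge1-1/S$.
There are two reward laws, both with $\xi=0$, with the following property.
After at most $S^2/(4m)$ transitions, every $m$-local rule has $\|Q_N-Q^\pi\|\ge1/(3S)$ with probability at least $1/4$ under one of them.
\end{itemize}
\end{Prop}

By (i), the hitting time is the right burn-in for each individual chain.
In (ii), we have $\thit=S-1$ and $\kappa=1$.
Landmark TD therefore reaches error $N^{-2}$ from $N=O(S\log^6S)$ independent one-step transitions.

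\subsection{Comparison with mixing-time guarantees}

The standard bound $\thit=O(\tmix/\min_zd(z))$ can be far from tight.
Take $\Z=\mathbb Z_m\times\{1,\dots,m\}$, so that $S=m^2$.
Let the first coordinate perform a lazy random walk.
Let the second be redrawn at each step with unknown state-dependent probabilities in $[1/(2m),2/m]$.
In $m^2$ steps the chain spends of order $m$ steps in any given layer, so $\thit=\Theta(S)$.
In contrast, $\tmix/\min_zd(z)=\Theta(S^2)$.

For $\gamma\ge1-1/S$, the earlier linear-memory guarantees thus begin at order $S^2$ transitions or later, while the model has $\Theta(S^{3/2})$ entries.
Landmark TD needs near-linear memory and a near-linear number of transitions.

\section{Conclusion}\label{sec:conc}

Completing rollouts at random landmarks captures the whole preconditioner of an irreducible chain.
Coupled with a table of mean TD errors, it attains the accuracy of certainty equivalence at nearly the cost of TD learning.
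On a trajectory, it does so almost as early as any estimator can.

The results concern tabular evaluation.
They do not cover control, function approximation or reducible chains.
In model (I), the costs grow with $\kappa$, and we do not claim that the burn-in is optimal; for short horizons, earlier bounds can be smaller.
We have not optimized the powers of $\ell$ and $1/\varepsilon$, and we report no experiments.
We also do not know whether the factor $2^{O(\sqrt\ell)}$ is needed for the entrywise criteria.

\appendix

\section{Technical Proofs}\label{app}

\subsection{Notation and Preliminaries}

Write $t\Let\thit\ge1$ and $\langle f,g\rangle\Let\sum_xd(x)f(x)g(x)$.
Define the local variance $v_x(f)\Let\gamma^2\mathrm{Var}_{y\sim\cP(x,\cdot)}f(y)$.
The mean return time to $x$ is $1/d(x)\le1+t$, so $S\le2t$.
We use four standard facts.

\emph{Energy.}
Let $w=(\cI-\gamma\cP)f$.
Conditioning on $x$, or expanding the square and using stationarity, gives
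\begin{equation}\label{eq:energy}
\langle w,w\rangle+\sum_xd(x)v_x(f)=\|f\|^2=2\langle f,w\rangle-(1-\gamma^2)\langle f,f\rangle\le2\langle f,w\rangle .
\end{equation}
The same holds for $\cP^*$, whose local variance we denote by $v^*_x$.

\emph{Occupation.}
Let $m_x(y)\Let\E_y\tau_x\in[0,t]$, and let $N_x(i)$ count the visits to $x$ before time $i$.
Since $(\cI-\cP)m_x=\one-e_x/d(x)$, the process
\begin{equation}\label{eq:mart}
m_x(z_i)+i-N_x(i)/d(x)
\end{equation}
is a martingale.
Hence, for a possibly randomized stopping time $\tau$ with finite mean,
\begin{equation}\label{eq:occupation}
|\E N_x(\tau)-d(x)\E\tau|\le t\,d(x),\qquad\text{and}\qquad \E N_x(\tau)=d(x)\E\tau\ \text{ if }z_\tau=z_0 .
\end{equation}

\emph{Returns.}
Suppose that $g=u+\gamma\cP g$ at every state visited before $\tau$.
Then
\[
R+\Gamma g(z_\tau)-g(z_0)=\sum_{i<\tau}\gamma^{i+1}\bigl(g(z_{i+1})-\cP g(z_i)\bigr).
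\]
This variable has mean zero, and
\begin{equation}\label{eq:return}
\E\bigl(R+\Gamma g(z_\tau)-g(z_0)\bigr)^2=\E\sum_{i<\tau}\gamma^{2i}v_{z_i}(g).
\end{equation}

\emph{Halving.}
Suppose that a count grows by unit steps, and that its expected remaining growth is at most $a$ given any history.
Repeated use of Markov's inequality shows that it exceeds $j\lceil2a\rceil$ with probability at most $2^{-j}$.

\subsection{Proof of Lemma~\ref{lem:green}}

Apply~\eqref{eq:occupation} to an independent time with $\Prob(\tau>i)=\gamma^i$.
This gives the first bound.
Hence $g\Let\cG e_y-\frac{d(y)}{1-\gamma}\one$ satisfies $|g|\le t\,d(y)$.
Also $(\cI-\gamma\cP)g=e_y-d(y)\one$, so~\eqref{eq:energy} gives $\|g\|^2\le4t\,d(y)^2$.
The subtracted constant has norm $d(y)$, and $1+2\sqrt t\le3\sqrt t$. \qed

\subsection{Proof of Lemma~\ref{lem:records}}

Fix a path.
Over the random ordering, its $i$-th distinct state is a record with probability $1/i$, independently over $i$.
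Its number $X$ of records therefore satisfies
\begin{equation}\label{eq:recordmgf}
\E2^X\le\prod_{i=1}^S(1+1/i)=S+1 .
\end{equation}
By Jensen's inequality over the reversed path from $x$, the same bound holds with $\sum_kp_k(x)$ in place of $X$.
Markov's inequality and a union bound over $x$ finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:landmark}}

\textbf{The cancellation.}
For $1\le k\le S$, define
\[
\cG_k(z,x)\Let\E_z\sum_{i<\tau_{B_{k-1}}}\gamma^i1\{z_i=x\},\qquad
h_k(x)\Let\E_x\bigl[\gamma^{\tau_{z^k}};\,\tau_{z^k}<\tau_{B_{k-1}}\bigr],
\]
and $g_k\Let\cG_k(z^k,z^k)/d(z^k)$.
We claim that
\begin{equation}\label{eq:cancel}
\|h_k\|^2\le2/g_k\qquad\text{and}\qquad\cG_k(z^k,x)\le g_k\,d(x)\,p_k(x).
\end{equation}
The function $h_k$ vanishes on $B_{k-1}$, equals $1$ at $z^k$, and satisfies $h_k=\gamma\cP h_k$ elsewhere.
Decomposing at the first return gives $\cG_k(z^k,z^k)=1/(1-\gamma\cP h_k(z^k))$.
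Thus $\langle h_k,(\cI-\gamma\cP)h_k\rangle=1/g_k$, and~\eqref{eq:energy} gives the first bound.

Let $\cG_k^*$ be the analogue of $\cG_k$ for the reversed chain.
Reversing paths gives $d(z^k)\cG_k(z^k,x)=d(x)\cG_k^*(x,z^k)$.
By the strong Markov property, $\cG_k^*(x,z^k)\le p_k(x)\cG_k^*(z^k,z^k)$.
The diagonals of $\cG_k^*$ and $\cG_k$ agree, which proves the second bound.

\textbf{Interpolation.}
Put $f_0=f\Let\cG u$ and consider one sweep.
Let $f_k$ be the function that equals $\hat f$ on $B_k$ and satisfies $f_k=u+\gamma\cP f_k$ off $B_k$.
Then $f_S=\hat f$, and
\[
f_k=f_{k-1}+\eta_kh_k,\qquad \eta_k\Let\hat f(z^k)-f_{k-1}(z^k).
\]

\textbf{The first state.}
We have $\eta_1=\sum_iX_i/\sum_i(1-\Gamma_i)$, where $X_i\Let R_i+\Gamma_if(z^1)-f(z^1)$ are i.i.d.\ and centered.
Each $1-\Gamma_i$ is at least $1-\gamma^T\ge\theta/2$, where $\theta\Let\min\{1,(1-\gamma)T\}$.
Hence $\E\eta_1^2\le4\,\E X_1^2/(K\theta^2)$.

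If $\theta=1$, then~\eqref{eq:return}, \eqref{eq:cancel} and~\eqref{eq:energy} give $\E X_1^2\le g_1\|f\|^2$.
So $\|h_1\|^2\E\eta_1^2\le8\|f\|^2/K$.

If $\theta<1$, then~\eqref{eq:return} and~\eqref{eq:occupation} give $\E X_1^2\le3T\|f\|^2$.
The function $\cG e_{z^1}=\cG(z^1,z^1)h_1$ is largest at $z^1$, and its $d$-average is $d(z^1)/(1-\gamma)$.
Lemma~\ref{lem:green} therefore gives $\|h_1\|^2\le9T(1-\gamma)^2$.
In both cases,
\begin{equation}\label{eq:root}
\E\|f_1-f\|^2\le108\,\|f\|^2/K .
\end{equation}

\textbf{The other states.}
Condition on $f_1$ and reveal the segments in the order $k=2,\dots,S$.
Apply~\eqref{eq:return} to $f_{k-1}$.
It shows that $(f_k)_{k\ge1}$ is a square-integrable martingale.
Together with~\eqref{eq:cancel}, it gives
\[
\E\eta_k^2\le\frac{g_k}{n}\sum_xd(x)p_k(x)\,\E v_x(f_{k-1}).
\]
Since $v_x$ is convex, $\E v_x(f_{k-1})\le\E v_x(f_S)$.
By orthogonality of the increments,
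\begin{align*}
\E\|f_S-f_1\|^2=\sum_{k\ge2}\|h_k\|^2\,\E\eta_k^2
&\le\frac2n\sum_xd(x)\,\E v_x(f_S)\sum_kp_k(x)\\
&\le\frac{2\Lambda}{n}\,\E\|f_S\|^2
\le\frac12\bigl(\|f_1\|^2+\E\|f_S-f_1\|^2\bigr).
\end{align*}
Thus $\E\|f_S-f_1\|^2\le\|f_1\|^2$.
Given $f_1$, the $K$ sweeps are independent with mean $f_1$.
Removing the conditioning and using~\eqref{eq:root},
\[
\E\|\cL_Ku-f\|^2\le\E\|f_1-f\|^2+\frac{\E\|f_1\|^2}{K}\le\frac{108+(1+\sqrt{108})^2}{K}\|f\|^2\le\frac{256}{K}\|f\|^2 .\qed
\]

\subsection{Proof of Proposition~\ref{prop:stream}}

For $k\ge2$, the second bound in~\eqref{eq:cancel} also holds with $\gamma=1$, and then $g_k\le2t$ by~\eqref{eq:occupation}.
Summing over the segments of one sweep gives
\begin{equation}\label{eq:load}
\E[\text{number of steps taken from }x]\le2n\Lambda t\,d(x)=O(\ell^2T)\,d(x).
\end{equation}
By~\eqref{eq:occupation}, a loop, or the unfinished part of a loop or segment, adds at most $4T\,d(x)$.

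\textbf{Model (T).}
For a loop, wait for $z^1$, run $T$ steps, and continue until the chain is at $z^1$.
By halving, this takes $O(T\ell)$ transitions with the required probability.

For a sweep, use the rule stated before the proposition.
By the strong Markov property, each segment has the required law given the history at its opening.
We may therefore regard all segments as drawn independently in advance.

Fix $x\ne z^1$, and let $\tau$ be the time at which its last segment closes.
Every step from $x$ before $\tau$ belongs to some segment.
Apply~\eqref{eq:occupation} to $\min\{\tau,i\}$, use~\eqref{eq:load}, and let $i\to\infty$.
This gives $\E\tau=O(\ell^2T)$, and the same bound holds for the remaining time given any history.
By halving and a union bound over $x$, the sweep takes $O(\ell^3T)$ transitions.
Each transition costs $O(1)$ work, and the learner stores and processes $n(S-1)$ triples.

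\textbf{Model (I): construction.}
Put $b=\lceil C_1\kappa\ell^3\rceil$ and $B=\lceil6\kappa b\rceil$.
Start $b$ tokens at every state, with independent exponential lifetimes of mean $BT$.
Attach independent unit-exponential gaps to the incoming transitions.
When a transition $(z,z')$ arrives, draw $j$ uniformly from $\{1,\dots,B\}$ and move the $j$-th live token at $z$, if there is one, to $z'$.

Until some state holds more than $B$ live tokens, the tokens agree with independent continuous-time chains.
These jump according to $\cP$, at rate $\rho(z)/B$ from $z$.
We call the path of such a chain up to its death a \emph{piece}.
A token stores its running summary at each of its records, and its summary and step count at death.

To build a segment of $z^k$, append unused pieces, each starting where the previous one died.
Stop at the first visit to $B_{k-1}$.
This visit is a record of the last piece, so the summary of the segment can be computed from the stored data.
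Lifetimes are memoryless, so with an unlimited supply of independent pieces this gives independent segments with the correct laws.

To build a loop, append whole pieces until there are at least $T$ steps, and then continue until $z^1$.
A piece takes a further step with probability at most $T/(1+T)$.
So the mean overshoot is at most $T$, and $\E\tau\le3T$.

\textbf{Model (I): failures.}
For large enough constants, each of the following bounds fails with probability at most $2^{-3\ell}/4$.

\emph{Duration.}
All tokens die by time $O(BT\ell)$, by the exponential tail.
By the Poisson tail, this uses $O(BT\ell)=O(\kappa^2T\ell^4)$ transitions.

\emph{Records.}
The pieces are independent of the ordering.
By~\eqref{eq:recordmgf}, each has $O(\ell)$ records.
The memory, and the work of joining the pieces, are then $O(bS\ell)=O(\kappa S\ell^4)$.

\emph{Crowding.}
The measure $d/\rho$ is invariant for the continuous-time chain.
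The initial occupancy is at most $b\max_z(\rho(z)/d(z))$ times this measure.
So the mean occupancy of each state is at most $\kappa b$ at all times.
By Chernoff's bound, a given state holds at least $B$ tokens at a given time with probability at most $2^{-B}$.
The total jump rate is at most $bS/B\le S$.
The expected number of jumps into a state holding at least $B$ tokens is therefore $O(BT\ell S^22^{-B})$, and no state overflows.

\emph{Supply.}
A piece from $x$ is requested when a path starts at $x$, or when the preceding piece dies at $x$.
Each step from $x$ is preceded by $1/(\rho(x)T)$ deaths on average.
By~\eqref{eq:load} and the sentence after it, the expected remaining number of requests at $x$ is $O(\kappa\ell^2)$ given any history.
By halving, $b$ pieces suffice at every state. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The entrywise criteria have the form $[f]^2=\max_\phi\E\phi(f)^2$.
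Here $\phi$ ranges over the functionals $(1-\gamma)f(a)$ for $[\cdot]_{\mathrm{val}}$, and over $f(a)-f(a')$ for $[\cdot]_{\mathrm{gap}}$.
Define the weights
\[
\psi_\phi(x)\Let\phi(\cG e_x)/d(x).
\]
By Lemma~\ref{lem:green}, $|\psi_\phi|\le2t$.
The next lemma says that propagated uncorrelated noise has small local variance under these weights.

\begin{Lem}[Weighted local variance]\label{lem:weighted}
Let $f=\cG w$, where $w$ is square integrable and $\E w(x)w(y)=0$ for $x\ne y$.
For either entrywise criterion and each of its functionals $\phi$,
\[
\sum_xd(x)\psi_\phi(x)^2\,\E v_x(f)\le20\,t\,[f]^2 .
\]
\end{Lem}

\begin{proof}
For $[\cdot]_{\mathrm{val}}$, we drop the factor $1-\gamma$ on both sides.
Write $\psi=\psi_\phi$, which we may assume is nonzero.
Let $\nu$ be the probability distribution proportional to $d\psi^2$, and put $\tilde f=f-\nu(f)\one$.
Then $\gamma\cP\tilde f=\tilde f-\tilde w$, where $\tilde w=w-(1-\gamma)\nu(f)\one$.
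Therefore
\[
v_x(f)=v_x(\tilde f)\le\gamma^2\cP(\tilde f^2)(x)-\tilde f(x)^2+2\tilde f(x)\tilde w(x).
\]
Sum this against $d\psi^2$.
Since $\nu(\tilde f)=0$, we may replace $\tilde w$ by $w$, and obtain
\begin{equation}\label{eq:twoterms}
\sum_xd(x)\psi(x)^2v_x(f)\le\bigl\langle\tilde f^2,\ \gamma^2\cP^*(\psi^2)-\psi^2\bigr\rangle+2\langle\psi^2,\tilde fw\rangle .
\end{equation}

For the last term, Lemma~\ref{lem:green} gives
\[
\E\tilde f(x)w(x)=\bigl(\cG(x,x)-\nu(\cG e_x)\bigr)\E w(x)^2\le2t\,d(x)\,\E w(x)^2 .
\]
Since $\E\phi(f)^2=\sum_xd(x)^2\psi(x)^2\,\E w(x)^2$, that term has mean at most $4t[f]^2$.

For the first term, put $\chi=(\cI-\gamma\cP^*)\psi$.
Then $d(x)\chi(x)=\phi(e_x)$, and
\begin{equation}\label{eq:factor}
\gamma^2\cP^*(\psi^2)-\psi^2=v^*(\psi)-\chi\,(\psi+\gamma\cP^*\psi).
\end{equation}
Suppose that $\phi(f)=f(a)-f(a')$.
Then $\sum_xd(x)|\chi(x)|\le2$, and~\eqref{eq:energy} gives $\sum_xd(x)v_x^*(\psi)\le8t$.
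So the absolute value of~\eqref{eq:factor} has $d$-average at most $16t$.
In this case $\E\tilde f(x)^2\le[f]^2$, by Jensen's inequality.

Suppose instead that $\phi(f)=f(a)$.
Then $\psi,\chi\ge0$, so~\eqref{eq:factor} is at most $v^*(\psi)$.
The function $\psi-\one/(1-\gamma)$ is bounded by $t$, and $\cI-\gamma\cP^*$ maps it to $e_a/d(a)-\one$.
So~\eqref{eq:energy} gives $\sum_xd(x)v_x^*(\psi)\le4t$.
In this case $\E\tilde f(x)^2\le4[f]^2$.

In both cases the first term of~\eqref{eq:twoterms} has mean at most $16t[f]^2$.
\end{proof}

Put $\beta\Let16/\sqrt K$, and assume $C_0\ge1$.
For large $C$, condition~\eqref{eq:burnin} gives $\kappa ST\le N^2\le2^\ell$ and $p\le\ell$.
It also makes $L\varepsilon^2/(\kappa T\ell)$ as large as we wish, and yields
\begin{equation}\label{eq:params}
9\sqrt{\kappa T/L}\le\beta\le\tfrac1{64},\qquad 8\beta\le2^{-4p},\qquad 44\beta\sqrt{2N/L}\le\varepsilon/3 .
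\end{equation}

\textbf{(i) Quotas and budget.}
Consider a window of $L'\ge L$ transitions that begins at a stopping time.
We claim that the number of them that start at $x$ lies in $(1\pm\varepsilon/10)L'\rho(x)$, except with probability $2\exp(-c\varepsilon^2L/(\kappa T))$.
In model (I), this is Chernoff's bound, since $\rho(x)\ge1/(2\kappa T)$.

In model (T), split the window into blocks of length $T$, the last possibly shorter.
By~\eqref{eq:occupation}, the count in a block divided by $d(x)$ has mean at most $2T$ from every initial state.
Expanding its $j$-th power over ordered times and using the Markov property bounds its $j$-th moment by $j!\,(2T)^j$.
The block increments of the martingale~\eqref{eq:mart} are thus conditionally sub-exponential with scale $O(T)$.
Bernstein's inequality for martingales proves the claim.

Let $\Omega$ be the event that all of the following hold: $\Lambda\le3\ell$, every use of Proposition~\ref{prop:stream} succeeds, and the claim holds in the windows used below.
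Each kind of event occurs at most $N$ times, so Lemma~\ref{lem:records} and a union bound give $\Prob(\Omega)\ge1-\delta$.

On $\Omega$ we have $k(x)\in(1\pm\varepsilon/10)L\rho(x)$, and hence
\begin{equation}\label{eq:quota}
(1-0.61\varepsilon)N\rho(x)\le Mk(x)\le(1-0.4\varepsilon)N\rho(x).
\end{equation}
The short backup with quotas $Mk$ then ends within a window of $\lfloor(1-\varepsilon/4)N\rfloor$ transitions.
Every other short backup ends within $2L$ transitions, and every call of $\cL_K$ within $L$.
A round contains $2^p$ backups of each kind.
So everything except the large backup takes at most $L+3(\ell+1)2^pL\le\varepsilon N/4$ transitions.
The recursion~\eqref{eq:nest} adds $O(p+1)$ tables.
This proves the resource bounds.

From now on, condition on an ordering and quotas with the above properties.
We analyze the ideal algorithm, which has no budget and uses exact independent loops and segments.
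It agrees with Algorithm~\ref{alg} on $\Omega$.
In both models, the next transitions out of each state can be drawn independently in advance.
So, given the past, the entries of a short backup are independent averages of i.i.d.\ variables.

\textbf{(ii) A seminorm contracted by short backups.}
For the TD criterion, put $|f|\Let[f]_{\td}$.
For an entrywise criterion, put
\[
|f|\Let[f]+\Bigl(\frac1T\max_\phi\sum_xd(x)\psi_\phi(x)^2\,\E v_x(f)\Bigr)^{1/2}.
\]
These are seminorms on random functions.
We have $\phi(f)=\langle\psi_\phi,(\cI-\gamma\cP)f\rangle$, so~\eqref{eq:energy} bounds its absolute value by $2T\|f\|$.
Using also Lemma~\ref{lem:weighted}, we obtain for all three criteria
\begin{equation}\label{eq:compare}
[f]\le|f|\le4T[f]_{\td},\qquad\text{and}\qquad |\cG w|\le6[\cG w]\ \text{ for $w$ as in Lemma~\ref{lem:weighted}}.
\end{equation}

For a table $g$ determined before a short backup, let $\omega(g)(x)$ be the sample mean of $\gamma(g(x')-\cP g(x))$ in that backup.
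Its entries are centered and uncorrelated, and $\E\,\omega(g)(x)^2\le2\kappa\,\E v_x(g)/(L\,d(x))$.
Lemma~\ref{lem:green} then gives $[\cG\omega(g)]_{\td}^2\le18\kappa T[g]_{\td}^2/L$.
For an entrywise criterion, the definition of $|g|$ gives $[\cG\omega(g)]^2\le2\kappa T|g|^2/L$.
By~\eqref{eq:compare} and~\eqref{eq:params}, in all three cases
\begin{equation}\label{eq:short}
|\cG\omega(g)|\le\beta|g| .
\end{equation}

\textbf{(iii) The nested long backup.}
Let $u$ be determined before a call of $\cS_j$.
Put $f=\cG u$ and $E=\cS_ju-f$.
We claim that
\begin{equation}\label{eq:long}
[E]_{\td}\le2\beta[f]_{\td},\qquad |E|\le2\beta|f|+4T(8\beta)^j[f]_{\td}.
\end{equation}
For $j=0$, this follows from Theorem~\ref{thm:landmark} and~\eqref{eq:compare}.
Assume it for $j$, and consider~\eqref{eq:nest}.
Write $g=f+E$, $f'=\cG u'$ and $E'=\cS_ju'-f'$.
Since $u'=u-(\cI-\gamma\cP)g+\omega(g)$,
\[
f'=-E+\cG\omega(g),\qquad \cS_{j+1}u-f=\cG\omega(g)+E' .
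\]
By~\eqref{eq:short}, $[\cG\omega(g)]_{\td}\le\beta(1+2\beta)[f]_{\td}$, so $[f']_{\td}\le4\beta[f]_{\td}$.
The new error in the TD criterion is at most $(\beta+10\beta^2)[f]_{\td}\le2\beta[f]_{\td}$.

For the second bound, put $s=4T(8\beta)^j[f]_{\td}$.
In turn,
\[
|\cG\omega(g)|\le\beta(1+2\beta)|f|+\beta s,\qquad
|f'|\le4\beta|f|+(1+\beta)s,\qquad
|E'|\le2\beta|f'|+4\beta s .
\]
The new error is therefore at most $2\beta|f|+8\beta s$.
This proves~\eqref{eq:long}.

\textbf{(iv) The outer rounds.}
Let $D=Q-Q^\pi$ before a round, and let $D_+$ be the error after it.
Let $\zeta(x)$ be the sample mean of $r+\gamma Q^\pi(x')-Q^\pi(x)$ in the short backup of line~4.
Then
\[
\cG U=-D+\cG\zeta+\cG\omega(D),\qquad D_+-\cG\zeta=\cG\omega(D)+(\cS_pU-\cG U).
\]
The entries of $\zeta$ are independent and centered, with variances at most $2\sigma^2/(L\rho)$.
Put $a\Let[\xi]\sqrt{2/L}$.
By~\eqref{eq:xi} and~\eqref{eq:compare}, $[\cG\zeta]\le a$ and $|\cG\zeta|\le6a$.

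Set $s=0$ for the TD criterion.
For an entrywise criterion, let $s$ be the largest value of $4T(8\beta)^p[\cG U]_{\td}$ over the rounds.
Then~\eqref{eq:short} and~\eqref{eq:long} give
\begin{equation}\label{eq:round}
|D_+-\cG\zeta|\le4\beta|D|+12\beta a+s,\qquad\text{so}\qquad |D_+|\le\tfrac1{16}|D|+7a+s .
\end{equation}
After $i$ rounds, $|D|\le16^{-i}|Q^\pi|+8a+2s$, and $16^{-\ell}\le N^{-4}$.

In the last round,~\eqref{eq:quota} gives
\[
[\cG\zeta]\le(1-0.61\varepsilon)^{-1/2}\,[\xi]/\sqrt N\le(1+2\varepsilon/3)\,[\xi]/\sqrt N .
\]
Combining this with the first bound in~\eqref{eq:round}, the output satisfies
\begin{equation}\label{eq:final}
[Q_N-Q^\pi]\le(1+2\varepsilon/3)\frac{[\xi]}{\sqrt N}+44\beta a+2s+N^{-4}|Q^\pi| .
\end{equation}
By~\eqref{eq:params}, $44\beta a\le(\varepsilon/3)[\xi]/\sqrt N$.

\textbf{(v) The remainder.}
Lemma~\ref{lem:green} gives $\|Q^\pi\|\le\sum_y\|\cG e_y\|\le3\sqrt T$, so $|Q^\pi|\le12T^{3/2}$ by~\eqref{eq:compare}.
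It follows that $\sum_xd(x)\sigma^2(x)\le(1+\|Q^\pi\|)^2\le16T$, and thus $[\xi]_{\td}^2\le144\kappa T^2$.
So $a\le\sqrt T$ for the TD criterion.

The TD case of step (iv) now gives $[D]_{\td}\le11\sqrt T$ and $[\cG U]_{\td}\le13\sqrt T$ in every round.
If $p\ge\sqrt\ell$, then~\eqref{eq:params} gives $(8\beta)^p\le2^{-4\ell}\le N^{-4}$, so $s\le52T^{3/2}N^{-4}$.
The last two terms of~\eqref{eq:final} therefore sum to at most $116T^{3/2}N^{-4}\le N^{-2}$.

This bound is uniform over the orderings and quotas on which we conditioned.
Averaging the conditional second moments proves~\eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

\textbf{(i)}
Choose $y$ with $\max_x\E_x\tau_y=t$.
Some initial state has $\Prob(\tau_y>N)\ge1/2$.
Otherwise, restarting every $N$ steps would give $t<2N$.

Take the rewards $r=\pm(e_y(z)-\gamma e_y(z'))$.
Then $Q^\pi=\pm e_y$ and $\sigma^2=0$.
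On the event $\tau_y>N$, both reward laws produce the same data, so the error is at least $\|e_y\|$ for one of the signs.

A path from $y$ spends $1/(1-\cP(y,y))$ steps at $y$ on average before it first leaves.
By~\eqref{eq:occupation}, this is at most $2t\,d(y)$.
Hence $\|e_y\|^2\ge d(y)(1-\cP(y,y))\ge1/(2t)$.

\textbf{(ii)}
Label the cycle so that $j$ moves to $j-1$ modulo $S$, and take the rewards $\pm e_0$.
Run the rule on both with the same rollouts and internal randomness.

Start from $F=0$.
When a rollout starts at a state $j\le F+m$, replace $F$ by $\max\{F,j\}$.
By induction, the two runs have equal entries at every state $j>F$.
Each rollout increases $F$ by at most $m^2/S$ in expectation.
So after at most $S^2/(4m^2)$ rollouts, $F\le S/2$ with probability at least $1/2$.

On this event both runs return the same value at the state $S-1$.
The error $f$ of one of them then has $|f(S-1)|\ge\gamma^{S-1}/(1-\gamma^S)$.
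With $w=(\cI-\gamma\cP)f$, we also have
\[
(1-\gamma^S)\,|f(S-1)|\le\sum_j|w(j)|\le S\|f\| .
\]
Thus $\|f\|\ge\gamma^{S-1}/S\ge1/(3S)$. \qed

\begin{thebibliography}{99}
\small
\bibitem{bradtke} S. J. Bradtke and A. G. Barto. Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning}, 22:33--57, 1996.
\bibitem{cohen} M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In \emph{FOCS}, 2018.
\bibitem{dai} F. Z. Dai and M. R. Walter. Loop estimator for discounted values in Markov reward processes. In \emph{AAAI}, 2021.
\bibitem{dassarma} A. Das Sarma, S. Gollapudi, and R. Panigrahy. Estimating PageRank on graph streams. \emph{Journal of the ACM}, 58(3), 2011.
\bibitem{zap} A. M. Devraj and S. P. Meyn. Zap Q-learning. In \emph{NeurIPS}, 2017.
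\bibitem{durfee} D. Durfee, Y. Gao, G. Goranci, and R. Peng. Fully dynamic spectral vertex sparsifiers and applications. In \emph{STOC}, 2019.
\bibitem{halton} J. H. Halton. Sequential Monte Carlo. \emph{Proceedings of the Cambridge Philosophical Society}, 58:57--78, 1962.
\bibitem{khamaru} K. Khamaru, A. Pananjady, F. Ruan, M. J. Wainwright, and M. I. Jordan. Is temporal difference learning optimal? An instance-dependent analysis. \emph{SIAM Journal on Mathematics of Data Science}, 3(4), 2021.
\bibitem{r1} A. S. Kolarijani, T. Ok, P. Mohajerin Esfahani, and M. A. S. Kolarijani. Rank-one modified value iteration. In \emph{ICML}, 2025.
\bibitem{kyng} R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In \emph{FOCS}, 2016.
\bibitem{ddvi} J. Lee, A. Rakhsha, E. K. Ryu, and A.-m. Farahmand. Deflated dynamics value iteration. \emph{Transactions on Machine Learning Research}, 2025.
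\bibitem{lilan} T. Li, G. Lan, and A. Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. \emph{SIAM Journal on Mathematics of Data Science}, 5(1), 2023.
\bibitem{mou} W. Mou, A. Pananjady, M. J. Wainwright, and P. L. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. In \emph{COLT}, 2022.
\bibitem{munos} R. Munos. Geometric variance reduction in Markov chains: application to value function and gradient estimation. \emph{Journal of Machine Learning Research}, 7:413--427, 2006.
\bibitem{lkql} T. Ok, A. S. Kolarijani, P. Mohajerin Esfahani, and M. A. S. Kolarijani. Limiting-Kernel Q($\lambda$): bridging short and long horizons. arXiv:2609.27741, 2026.
\bibitem{ollivier} Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
\bibitem{peng} Y. Peng. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880, 2026.
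\bibitem{qian} H. Qian and S. S. Sapatnekar. Stochastic preconditioning for diagonally dominant matrices. \emph{SIAM Journal on Scientific Computing}, 30(3), 2008.
\bibitem{sutton88} R. S. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3:9--44, 1988.
\bibitem{suttonbarto} R. S. Sutton and A. G. Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.
\bibitem{tian} H. Tian, Z. Chen, I. Ch. Paschalidis, and A. Olshevsky. Bridging the gap between average and discounted TD learning. arXiv:2605.02103, 2026.
\end{thebibliography}

\end{document}
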